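# Online Scheduling with Multiple Operational Modes and Tail Times: Tight Makespan Bounds for a Fixed Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-machine model of Chen, van der Gaast and Zhang, each job is run in one of several modes, and the mode determines both its processing time and its resource-free tail. They minimize the makespan in polynomial time when the job sequence is fixed, and they propose online mode selection for future study. We determine exactly what is lost when the sequence is fixed and each mode must be chosen before the next job is revealed. Suppose that a change of mode saves at most a fraction $\theta\in[0,1]$ of a job's processing time. The best deterministic competitive ratio is then $1/(1-\theta)$ for $\theta\le 1/2$ and $4\theta$ for $\theta\ge 1/2$. The best randomized ratio against an oblivious adversary is $e^{\theta}$. For unrestricted modes the ratios are therefore $4$ and $e$. The lower bounds need only two modes per job, and they hold even if the whole job list is known except for the point at which it stops. With a free sequence and no release dates, the deterministic ratio for unrestricted modes falls to $2$. For a free sequence, with jobs arriving over time and modes chosen at the start of processing, we prove a deterministic lower bound of $1.66$, above the golden ratio attainable with a single mode.

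**Keywords:** scheduling, operational mode, tail time, online algorithm, competitive ratio, lower bound

## 1 Introduction

In display printing and in precast concrete production, an item occupies a machine and then matures without it. The operator can often trade one stage against the other, since a setting that frees the machine sooner may leave a longer maturation period, or *tail*. The right setting depends on how much work is still to come. A long tail is harmless if many items follow, but costly if the production run is about to end.

Chen et al. (2026) model this trade-off by giving each job a set of modes, each a pair of a processing time and a tail time. They prove that minimizing the makespan is strongly NP-hard in general (their Theorem 5) but polynomially solvable for a fixed sequence (their Lemma 4). The latter algorithm is almost online. Given a feasible target makespan, it fixes the modes in one pass without looking ahead. This raises the question of how far the result extends to real-time mode selection, a direction listed in their conclusion.

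Our main contribution is an exact answer for the fixed sequence, with modes chosen job by job. We construct two families of job lists that give lower bounds for deterministic and for randomized algorithms, for every limit $\theta$ on the fraction of processing time that a mode can save. We then match both bounds, even in the presence of release dates. Two consequences stand out:

- For $\theta\le1/2$, no deterministic algorithm has a better ratio than the myopic rule that minimizes processing time plus tail. Randomization helps for every $\theta>0$.
- Fixing the sequence makes the offline problem easy but the online problem harder. For unrestricted modes, it raises the deterministic ratio from $2$ to $4$.

Section 2 reviews related work. Section 3 defines the problems, summarizes the results in Table 1, and proves three lemmas. Sections 4 and 5 give the lower bounds and the matching algorithms. Section 6 treats the free sequence, and Section 7 concludes.

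## 2 Literature review

Two lines of research are relevant. One concerns online problems with tails or with a choice of execution, and the other supplies general techniques for working with an unknown optimum.

### 2.1 Online scheduling with tails or a choice of execution

**Delivery times.** For single-mode jobs arriving over time on one machine, Hoogeveen and Vestjens (2000) proved that the best deterministic ratio is $\varphi=(1+\sqrt5)/2\approx1.618$.

**One fast and many slow machines.** Kuszmaul and Westover (2024) and Sheffield and Westover (2025) studied tasks that run either on one fast machine or on one of unboundedly many slow machines. The best deterministic ratio is $2$ when this choice is made on arrival. Jeang and Podolskii (2026) determined the ratios when it may be delayed or revoked. Such a task resembles a job with modes $(f,0)$ and $(0,s)$, except that its second option never waits for the fast machine.

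### 2.2 Doubling and water-filling

An algorithm that needs the optimal value can often be run with geometrically growing guesses (Shmoys et al., 1995; Aspnes et al., 1997). The underlying game, *online bidding*, has optimal deterministic ratio $4$ and optimal randomized ratio $e$ (Chrobak et al., 2008).

Water-filling is a standard tool in online allocation (Kalyanasundaram and Pruhs, 2000). Placing load on a prefix of a line appears in Bar-Noy et al. (2001). Rounding a monotone fractional solution with a single random number is also standard (Buchbinder and Naor, 2009).

### 2.3 Connection to the present work

To our knowledge, the fixed-sequence problem has not been studied online. For unrestricted modes, the upper bounds $4$ and $e$ follow by combining online bidding with the greedy test of Chen et al. (2026). The lower bounds for bidding do not carry over directly, because a scheduler can revise its target after every job and need not pay for an abandoned guess in full. Our constructions show that this freedom does not improve the ratios. Like the bidding proofs, they use a linear recurrence and a weighted average over stopping points. The job lists, the dependence on $\theta$, and the algorithm attaining $e^\theta$ are new.

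## 3 Problem description and preliminaries

We first define the online problems and then prove the lemmas on which our algorithms rest.

### 3.1 Problem definition

There are $n$ jobs and one machine, and preemption is not allowed. Job $j$ has a release date $r_j\ge0$ and modes $(p_{ij},q_{ij})\in\mathbb R_{\ge0}^2$ for $i=1,\dots,\delta_j$. Release dates are zero unless $r_j$ appears in the problem descriptor. We write $(p_j,q_j)$ for the chosen mode. Under the fixed sequence $\bar\pi=(1,\dots,n)$, job $j$ completes at
$$
C_j=\max_{l\le j}\,(r_l+p_l+\dots+p_j)+q_j, \tag{1}
$$
and the objective is to minimize $C_{\max}=\max_j C_j$.

An instance has *compression at most* $\theta\in[0,1]$ if
$$
\min_i p_{ij}\ \ge\ (1-\theta)\max_i p_{ij}\qquad\text{for every job } j. \tag{2}
$$
Thus $\theta=1$ imposes no restriction. Tails are always unrestricted, and the algorithm knows $\theta$.

We consider two online settings.

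- In the setting *list*, jobs are revealed in the order $1,2,\dots$. Each mode is chosen irrevocably before the algorithm learns whether another job follows. If the sequence is free, it is chosen at the end.
- In the setting *time*, a job is revealed at its release date, and its mode is chosen when it starts.

An algorithm is *$c$-competitive* if, on every instance, its expected makespan is at most $c$ times the offline optimum. The instance does not depend on the algorithm's random choices. When the sequence is fixed, the offline optimum obeys it too, and $T_j$ denotes the optimum for jobs $1,\dots,j$. Clearly $T_1\le\dots\le T_n$.

Define
$$
\rho^*(\theta)=\min_{\lambda\ge1,\ \lambda>\theta}\frac{\lambda^2}{\lambda-\theta}=
\begin{cases}1/(1-\theta), & 0\le\theta\le 1/2,\\ 4\theta, & 1/2\le\theta\le1.\end{cases} \tag{3}
$$
The minimum is attained at $\lambda=\max\{1,2\theta\}$.

**Table 1: Summary of Main Results**

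| Problem descriptor | Algorithms | Compression | Best ratio | Reference |
|---|---|---|---|---|
| $1\mid \mathrm{Mode},\bar\pi,\text{list}\mid C_{\max}$ | deterministic | at most $\theta$ | $\rho^*(\theta)$ | Theorems 1, 3 |
| $1\mid \mathrm{Mode},\bar\pi,\text{list}\mid C_{\max}$ | randomized | at most $\theta$ | $e^\theta$ | Theorems 2, 4 |
| $1\mid \mathrm{Mode},\text{list}\mid C_{\max}$ | deterministic | unrestricted | $2$ | Theorem 5 |
| $1\mid r_j,q_j,\text{time}\mid C_{\max}$ | deterministic | single mode | $\varphi$ | Hoogeveen and Vestjens (2000) |
| $1\mid \mathrm{Mode},r_j,\text{time}\mid C_{\max}$ | deterministic | unrestricted | at least $1.66$ | Theorem 6 |

The first two rows hold with or without release dates, and for any bound $\delta\ge2$ on the number of modes.

**Remark 1.** For unrestricted modes and a fixed sequence without idle time, the other objectives of Chen et al. (2026) admit no finite deterministic ratio in the setting *list*. Give job 1 weight $1$ and the modes $(1,0)$ and $(0,Q)$, with $Q$ large.

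- For $\sum w_jC_j$, add a job $(0,0)$ of weight $Q^2$ if the first mode is chosen, and otherwise stop.
- For maximizing $C_{\min}$, add a job $(0,0)$ if the second mode is chosen, and otherwise stop.
- For $C_{\max}-C_{\min}$, add $(0,Q)$ after the first mode and $(0,0)$ after the second.

In each case the algorithm loses a factor of at least $Q$.

### 3.2 Preliminary lemmas for a fixed job sequence

The offline problem can be solved without the binary search used by Chen et al. (2026).

**Lemma 1.** *Let $M_{n+1}=0$ and $M_j=\min_i\{p_{ij}+\max(q_{ij},M_{j+1})\}$. The minimizing modes are optimal for the sequence $\bar\pi$, and $T_n=\max_j(r_j+M_j)$. Hence $O(\sum_j\delta_j)$ operations suffice.*

*Proof.* For a mode assignment $\mu$, let $M_j(\mu)$ be the makespan of jobs $j,\dots,n$ when they are processed from time zero and release dates are ignored. Then $M_j(\mu)=p_j+\max(q_j,M_{j+1}(\mu))$, and (1) gives $C_{\max}=\max_j(r_j+M_j(\mu))$. By backward induction, the minimizing modes minimize all the values $M_j(\mu)$ simultaneously. □

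Let $z_{ij}$ be the optimal makespan of jobs $1,\dots,j$ when job $j$ must use mode $i$. By Lemma 1, it can be computed as soon as job $j$ is revealed, and $T_j=\min_i z_{ij}$. For $x\ge T_j$, define
$$
P_j(x)=\min\{p_{ij}: z_{ij}\le x\}.
$$
This is a non-increasing, right-continuous step function. We call mode $i$ an *$x$-mode* of job $j$ if $z_{ij}\le x$ and $p_{ij}=P_j(x)$. The next lemma restates the greedy test of Chen et al. (2026) in this notation.

**Lemma 2.** *If $x\ge T_j$ and jobs $1,\dots,j$ all use $x$-modes, then they all complete by time $x$. In particular, $\sum_{k\le j}P_k(x)\le x$.*

*Proof.* Let job $k\le j$ use the $x$-mode $i$. Some assignment $\mu$ of jobs $1,\dots,k$ has $\mu(k)=i$ and makespan at most $x$. For each $l<k$, its restriction to the first $l$ jobs shows that $z_{\mu(l),l}\le x$, so $p_{\mu(l),l}\ge P_l(x)$. Shortening these processing times to $P_l(x)$ does not delay job $k$. □

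Our algorithms raise the threshold $x$ as jobs arrive. The last lemma bounds the cost of doing so.

**Lemma 3.** *Let $x_1\le\dots\le x_n$ with $x_j\ge T_j$, and let each job $j$ use an $x_j$-mode. Then*
$$
C_{\max}\le x_n+\sum_{j=1}^n\bigl(P_j(x_j)-P_j(x_n)\bigr).
$$

*Proof.* Fix a job $k$. If every job $j<k$ had processing time $P_j(x_k)$, then job $k$ would complete by $x_k$, by Lemma 2. By (1), lengthening a job delays job $k$ by at most the added amount. Thus
$$
C_k\le x_k+\sum_{j<k}\bigl(P_j(x_j)-P_j(x_k)\bigr).
$$
The claim follows because $x_k\le x_n$ and each $P_j$ is non-increasing. □

## 4 Lower bounds under a fixed job sequence

Throughout this section $0<\theta\le1$, since both ratios equal $1$ at $\theta=0$. We call a list *simple* if all release dates are zero and, for some common $\varepsilon>0$, each job has exactly two modes:
$$
\text{slow: }(\varepsilon,\,0),\qquad\text{fast: }((1-\theta)\varepsilon,\,q).
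$$
Only the fast tail $q$ depends on the job. A simple list satisfies (2).

Each lower bound uses the prefixes of one simple list. An online algorithm makes the same choices on a prefix as on the whole list. The bounds therefore apply even to an algorithm that knows the list and is only ignorant of where it will be cut.

### 4.1 Problem $1\mid\mathrm{Mode},\bar\pi,\text{list}\mid C_{\max}$: deterministic algorithms

We choose the tails so that the first use of a fast mode is too expensive if the list stops there. The algorithm is then forced to run every job slowly, whereas the optimum runs the early jobs fast and hides their tails behind later work.

**Theorem 1.** *For every $c<\rho^*(\theta)$ there is a simple list such that every mode assignment has makespan greater than $cT_j$ on some prefix $1,\dots,j$. Hence no deterministic algorithm is $c$-competitive for compression at most $\theta$.*

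*Proof.* Choose $\rho$ with $\max\{1,c\}<\rho<\rho^*(\theta)$. Set $a_0=0$, $a_1=1$, and for $k\ge1$,
$$
t_k=a_k-\theta a_{k-1},\qquad a_{k+1}=\rho\,t_k .
$$
As long as the $a_k$ increase, the ratios $\lambda_k=a_{k+1}/a_k$ satisfy $\lambda_1=\rho$ and, by (3),
$$
\lambda_k=\rho\,\frac{\lambda_{k-1}-\theta}{\lambda_{k-1}}\le\frac{\rho}{\rho^*(\theta)}\,\lambda_{k-1}.
$$
They cannot all exceed $1$, so there is a least $K\ge2$ with $a_{K+1}\le a_K$. Since $t_k=a_{k+1}/\rho$, we have
$$
t_1<\dots<t_{K-1}=a_K/\rho,\qquad t_K\le t_{K-1}. \tag{4}
$$

Let $N:[0,a_K]\to[1,a_K]$ be the piecewise linear interpolation of the values $N(a_k)=a_{k+1}$ for $0\le k<K$ and $N(a_K)=a_K$. Then $N(u)\ge u$ everywhere. Put $Z(u)=N(u)-\theta u$, so that $Z(a_k)=t_{k+1}$ for $k<K$. By (4), $Z$ increases on $[0,a_{K-2}]$ and is at most $t_{K-1}$ on $[0,a_{K-1}]$.

We claim that for every $u\in[0,a_K]$ there is a $v\in[0,u]$ with
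$$
u-\theta v\le N(u)/\rho,\qquad Z(w)\le N(u)/\rho\quad\text{for all } 0<w\le v. \tag{5}
$$
There are three cases.

1. If $u\le1$, take $v=0$. Here $N(u)=1+(\rho-1)u\ge\rho u$, and the second condition is vacuous.
2. If $1<u<a_{K-1}$, take the $v\in[0,a_{K-2}]$ with $N(v)=u$. On this interval, $N\circ N$ and $\rho Z$ are both linear between consecutive points $a_k$. They agree at these points because $a_{k+2}=\rho t_{k+1}$. Hence $N(u)/\rho=Z(v)=u-\theta v$, and (5) follows from the monotonicity of $Z$.
3. If $u\ge a_{K-1}$, take $v=a_{K-1}$. Then $N(u)/\rho=t_{K-1}$. This bounds both $u-\theta v\le t_K$ and the values of $Z$ on $[0,v]$.

Now take a large integer $n$, let $\varepsilon=a_K/n$, and form the simple list in which job $j\in\{1,\dots,n\}$ has fast tail $N(j\varepsilon)-j\varepsilon$.

To bound $T_j$, apply (5) with $u=j\varepsilon$. Run the jobs $l\le v/\varepsilon$ fast and the others slowly. A fast job $l$ completes at $Z(l\varepsilon)$, and every slow job completes by $u-\theta v+\varepsilon$. Therefore
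$$
T_j\le N(j\varepsilon)/\rho+\varepsilon .
$$

Consider any mode assignment. If it has a fast job, let $j$ be the first one. This job starts at $(j-1)\varepsilon$ and completes no earlier than $N(j\varepsilon)-\varepsilon$. If there is no fast job, let $j=n$; this job completes at $a_K=N(n\varepsilon)$. Since $N\ge1$, the ratio on the prefix $1,\dots,j$ is in both cases at least
$$
\frac{N(j\varepsilon)-\varepsilon}{N(j\varepsilon)/\rho+\varepsilon}\ \ge\ \frac{1-\varepsilon}{1/\rho+\varepsilon}.
$$
For large $n$ this exceeds $c$. □

For example, $\theta=1$ and $\rho=3$ give $(a_0,\dots,a_4)=(0,1,3,6,9)$, and the fast tails interpolate the values $1,2,3,3,0$ at these points. Running every job slowly takes time $9$. Running the first two thirds of the jobs fast gives makespan $3$.

**Remark 2.** For $\theta<1$, the rule that minimizes $p_{ij}+q_{ij}$ is $1/(1-\theta)$-competitive. Indeed, in (1) it minimizes $p_j+q_j$, and by (2) each earlier processing time is at most $1/(1-\theta)$ times its value in an optimal assignment. By Theorem 1, this rule is an optimal deterministic algorithm for $\theta\le1/2$.

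### 4.2 Problem $1\mid\mathrm{Mode},\bar\pi,\text{list}\mid C_{\max}$: randomized algorithms

A randomized algorithm can accept an expensive tail with small probability, so a different list is needed. We offer a full range of tails at every stage, scaled so that the machine time saved is offset, on average over the stopping points, by the tails incurred.

**Theorem 2.** *For every $0<c<e^\theta$ there is a simple list such that every random mode assignment has expected makespan greater than $cT_j$ on some prefix $1,\dots,j$. Hence no randomized algorithm is $c$-competitive for compression at most $\theta$.*

*Proof.* Let $m$ be large and $\varepsilon=1/m$. The list consists of $m$ rounds of $m$ jobs each. For $1\le i,k\le m$, the $i$-th job of round $k$ has fast tail $\theta k i/m$.

We first show that the optimum for the first $b$ rounds satisfies
$$
T_{bm}\le b\,e^{-\theta}+2. \tag{6}
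$$
For $0<u\le b$, let $\ell(u)=\max\{1-\theta,\ 1-\ln(b/u)\}$. This function is non-decreasing with values in $[1-\theta,1]$. In round $k$, run the $i$-th job fast exactly when $\theta i/m\le1-\ell(k)$.

The round then has $\lfloor m(1-\ell(k))/\theta\rfloor$ fast jobs. Its total processing time is at most $\ell(k)+1/m$, and its tails are at most $k(1-\ell(k))$. Since $\sum_{h=1}^k\ell(h)\le1+\int_0^k\ell$ and $k\le m$, every job of round $k$ completes by $F(k)+2$, where
$$
F(u)=\int_0^u\ell(w)\,dw+u\,(1-\ell(u)).
$$
The derivative $F'(u)=1-u\ell'(u)$ equals $1$ for $u<be^{-\theta}$ and $0$ for $u>be^{-\theta}$. As $F$ is continuous and $F(0^+)=0$, this proves (6).

Now fix any mode assignment for the whole list. Let $S_k$ be the total processing time of the first $k$ rounds, with $S_0=0$, and let $B_k\ge S_k$ be their makespan. If the $i$-th job of round $k$ is fast, then $S_{k-1}+\theta ki/m\le B_k$. So round $k$ has at most $m(B_k-S_{k-1})/(\theta k)$ fast jobs. Each saves $\theta/m$, and hence
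$$
S_k\ge S_{k-1}+1-\frac{B_k-S_{k-1}}{k}.
$$
Equivalently,
$$
\frac{B_k}{k(k+1)}\ \ge\ \frac1{k+1}+\frac{S_{k-1}}{k}-\frac{S_k}{k+1}.
$$
Put $\sigma=\sum_{k=1}^m1/(k+1)$. Summing over $k$ and using $S_m\le m$ gives
$$
\sum_{k=1}^m\frac{B_k}{k(k+1)}\ \ge\ \sigma-1. \tag{7}
$$

Suppose that a random assignment had $\mathbb E[B_k]\le cT_{km}$ for all $k$. Taking expectations in (7) and applying (6) would give $\sigma-1\le c\,(e^{-\theta}\sigma+2)$. This is false for large $m$, because $ce^{-\theta}<1$ and $\sigma\to\infty$. □

**Remark 3.** Both lists have $T_1>0$ and can be scaled arbitrarily, so an additive constant in the definition of competitiveness would not affect the bounds. For rational $\theta$, taking $\rho$ rational in Theorem 1, both lists can be scaled to have integer data.

## 5 Matching algorithms under a fixed job sequence

We now show that neither lower bound can be raised. Both algorithms choose thresholds for Lemma 3. They allow release dates and any number of modes, and they use polynomially many arithmetic operations and comparisons.

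### 5.1 Problem $1\mid\mathrm{Mode},r_j,\bar\pi,\text{list}\mid C_{\max}$: a deterministic algorithm

Here it suffices to keep the threshold at a constant multiple of the current optimum.

**Theorem 3.** *Let $\lambda=\max\{1,2\theta\}$. Giving each job $j$ an $x_j$-mode with $x_j=\lambda T_j$ is $\rho^*(\theta)$-competitive for compression at most $\theta$.*

*Proof.* For $y\ge0$, let $A(y)=\sum_{j:\,T_j\le y}P_j(x_j)$. Consider a job with $T_j\le y$. If $T_j>y/\lambda$, then $x_j>y$ and so $P_j(y)\ge P_j(x_j)$. Otherwise (2) gives $P_j(y)\ge(1-\theta)P_j(x_j)$. The jobs with $T_j\le y$ form a prefix, so Lemma 2 yields
$$
A(y)-\theta A(y/\lambda)\le y .
$$
Write $T=T_n$. Iterating $k$ times gives
$$
A(T)\le T\sum_{h=0}^{k-1}(\theta/\lambda)^h+\theta^kA(T/\lambda^k).
$$
The last term tends to zero. If $\lambda=1$, this holds because $\theta\le1/2$. If $\lambda>1$, then eventually only jobs with $T_j=0$ are counted, and they have $P_j(x_j)=P_j(0)=0$.

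Hence $A(T)\le\lambda T/(\lambda-\theta)$. By Lemma 3 and (2),
$$
C_{\max}\le\lambda T+\theta A(T)\le\frac{\lambda^2}{\lambda-\theta}\,T=\rho^*(\theta)\,T. \qquad\square
$$

### 5.2 Problem $1\mid\mathrm{Mode},r_j,\bar\pi,\text{list}\mid C_{\max}$: a randomized algorithm

To reach $e^\theta$, we let the distribution of the threshold depend on the savings that higher thresholds would have offered.

Call $(z,\omega)$ a *drop* of job $j$ if $P_j$ jumps down by $\omega>0$ at the point $z>T_j$. For $T_j\le x\le x'$,
$$
P_j(x)-P_j(x')=\sum_{\text{drops }(z,\omega)\text{ of }j}\omega\,\mathbf 1[x<z\le x']. \tag{8}
$$

The algorithm maintains a *level function* $d:(0,\infty)\to[1,\infty)$, initially equal to $1$ everywhere. To *pour* a drop $(z,\omega)$, it finds the unique $h>d(z)$ with
$$
\int_0^z\max\{h-d(s),0\}\,ds=\omega
$$
and replaces $d$ by $\max\{d,h\}$ on $(0,z]$. Thus $d$ remains a non-increasing, left-continuous step function that equals $1$ for all large $s$.

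**Algorithm Water-Filling.** Draw $U$ uniformly from $(0,1]$, once. When job $j$ is revealed:

1. Pour the drops of job $j$, in any order, and call the resulting level function $d_j$.
2. Set $x_j=\max\bigl\{T_j,\ \sup\{s: d_j(s)\ge e^U\}\bigr\}$, where $\sup\varnothing=0$.
3. Give job $j$ an $x_j$-mode.

**Theorem 4.** *Water-Filling is $e^\theta$-competitive for compression at most $\theta$. It does not need to know $\theta$.*

*Proof.* The functions $d_j$ do not depend on $U$ and are non-decreasing in $j$. So the thresholds satisfy the hypotheses of Lemma 3. For $y\ge1$, put
$$
g(y)=\Pr[e^U\le y]=\min\{1,\ln y\},\qquad G(y)=\int_1^y g(w)\,dw .
$$
Let $H_j(s)=\Pr[x_j\ge s]$. Then $H_j(s)=1$ for $s\le T_j$, and $H_j(s)=g(d_j(s))$ for $s>T_j$. Since $x_j\le x_n$, Lemma 3 and (8) give
$$
\mathbb E[C_{\max}]\le\int_0^\infty H_n(s)\,ds+\sum_{j=1}^n\ \sum_{\text{drops }(z,\omega)\text{ of }j}\omega\,\bigl(H_n(z)-H_j(z)\bigr). \tag{9}
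$$

We first charge each drop to the water it adds. Pouring a drop $(z,\omega)$ of job $j$ adds a region $R$ of area $\omega$ under the graph of the level function. Every point $(s,y)\in R$ has $s\le z$ and $y\le d_j(z)$. Hence $H_n(z)\le H_n(s)$ and $H_j(z)\ge g(y)$, so
$$
\omega\,\bigl(H_n(z)-H_j(z)\bigr)\le\iint_R\bigl(H_n(s)-g(y)\bigr)\,dy\,ds .
$$
These regions partition the set $\{(s,y):1<y\le d_n(s)\}$. Therefore (9) implies
$$
\mathbb E[C_{\max}]\le\int_0^\infty\bigl(H_n(s)\,d_n(s)-G(d_n(s))\bigr)\,ds .
$$

Write $T=T_n$ and $v=d_n(s)$. For $s\le T$, the integrand equals $(v-1)+(1-G(v))$. For $s>T$, it equals
$$
v\,g(v)-G(v)=\int_1^v y\,g'(y)\,dy\le v-1 .
$$
Let $V=\int_0^\infty(d_n(s)-1)\,ds$ be the total volume poured. We obtain
$$
\mathbb E[C_{\max}]\le V+\int_0^T\bigl(1-G(d_n(s))\bigr)\,ds. \tag{10}
$$

We next bound $V$. By (2), the drops of job $j$ have total size at most $\theta P_j(T_j)$. By (8), the difference $\sum_jP_j(T_j)-\sum_jP_j(T)$ is the total size of the drops with $z\le T$. All of these were poured into $(0,T]$. Lemma 2 gives $\sum_jP_j(T)\le T$, and so
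$$
V\le\theta\sum_jP_j(T_j)\le\theta\Bigl(T+\int_0^T(d_n(s)-1)\,ds\Bigr)=\theta\int_0^Td_n(s)\,ds .
$$

Substituting into (10) gives
$$
\mathbb E[C_{\max}]\le T\,\max_{v\ge1}\bigl(1+\theta v-G(v)\bigr).
$$
The function being maximized has derivative $\theta-g(v)$, so it attains its maximum at $v=e^\theta$. Since $G(e^\theta)=\theta e^\theta-e^\theta+1$, this maximum equals $e^\theta$. □

Together, Theorems 1 to 4 settle the fixed-sequence problem.

**Corollary 1.** *For $1\mid\mathrm{Mode},\bar\pi,\text{list}\mid C_{\max}$ with compression at most $\theta$, with or without release dates, the best deterministic ratio is $\rho^*(\theta)$ and the best randomized ratio is $e^\theta$. For unrestricted modes they are $4$ and $e$.*

## 6 Problems with a free job sequence

In this section both the algorithm and the offline optimum may choose the sequence, and the modes are unrestricted.

### 6.1 Problem $1\mid\mathrm{Mode},\text{list}\mid C_{\max}$

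The recursion of Lemma 1 runs backward through the sequence. It therefore becomes an online rule if each new job is placed first. The lower bound below is the geometric example known from the model with one fast and many slow machines (Kuszmaul and Westover, 2024; Sheffield and Westover, 2025), included for completeness. Our addition is that ratio $2$ is attainable for arbitrary modes.

**Theorem 5.** *The best deterministic competitive ratio for $1\mid\mathrm{Mode},\text{list}\mid C_{\max}$ is $2$.*

*Proof.* Start with $M=0$. Give each new job $j$ a mode minimizing $p_{ij}+\max(q_{ij},M)$, and replace $M$ by this minimum. Process the jobs in reverse order of arrival. By Lemma 1, the chosen modes are optimal for this sequence.

Let $(p_j^*,q_j^*)$ be the modes of an optimal schedule. In any sequence they give makespan at most $\sum_jp_j^*+\max_jq_j^*$, and each of these two terms is at most the optimum. So the rule is $2$-competitive.

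For the lower bound, give job $j$ the modes $(2^{j-1},0)$ and $(0,2^j)$. The first $j$ jobs have optimum $2^{j-1}$, obtained by using the first mode only for job $j$. An algorithm with ratio below $2$ must therefore always choose the first mode. Its makespan is then $2^j-1$, and the ratio tends to $2$. □

### 6.2 Problem $1\mid\mathrm{Mode},r_j,\text{time}\mid C_{\max}$

Now the algorithm may wait, reorder jobs, and postpone each mode choice until the job starts. Even so, the single-mode ratio $\varphi$ cannot be retained.

**Theorem 6.** *No deterministic algorithm for $1\mid\mathrm{Mode},r_j,\text{time}\mid C_{\max}$ has a ratio below $1.66$, even on instances with at most three jobs and three modes per job.*

*Proof.* Let $\rho=1.66$, and suppose that an algorithm has a ratio strictly below $\rho$. An operation of length zero cannot be performed while another is in progress. Releasing a job "just after $s$" means releasing it at $s+\eta$ for a sufficiently small $\eta>0$. We omit terms of order $\eta$, which the strict inequality absorbs.

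Release job 1 at time $0$ with modes $(1,0)$, $(\tfrac12,1)$ and $(0,\rho)$. Its optimum is $1$, so the algorithm must start it in one of the first two modes, say at time $s$, and complete it before time $\rho$.

*Case 1: the mode is $(1,0)$.* If $s\le\frac12$, release a job $(0,1)$ just after $s$. The algorithm's makespan is at least $s+2$. Processing the new job first and then job 1 gives $s+1$.

If $s>\frac12$, release a job $(0,\frac32-s)$ just after $s$. The algorithm's makespan is at least $\frac52$. Starting job 1 at time $0$ in its second mode gives $\frac32$. In both subcases the ratio is at least $\frac53>\rho$.

*Case 2: the mode is $(\frac12,1)$.* Then $\rho-s>\frac32$. Let $D=\rho^2-\frac12=2.2556$. Just after $s$, release job 2 with modes $(\rho-s,0)$ and $(0,D-s)$. The optimum is now at most $\rho$, using the third mode of job 1 and the first mode of job 2.

The algorithm cannot start job 2 before $s+\frac12$. In its second mode, job 2 would therefore complete no earlier than $D+\frac12=\rho^2$. So the algorithm must use the first mode, starting at some time $s'<\rho^2-(\rho-s)<D$.

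Just after $s'$, release a job $(0,D-s')$. The algorithm's makespan is at least $D+\rho-s>D+\frac32$. Running each of the three jobs at its release date, in its mode of length zero, gives makespan $D$. The ratio exceeds $1+1.5/2.2556>1.66$, a contradiction. □

## 7 Conclusion

With a fixed sequence, the makespan can be minimized offline in linear time. Choosing the modes job by job costs a factor of exactly $\rho^*(\theta)$ deterministically and $e^\theta$ with randomization. The full loss already occurs with two modes per job, two processing times, and no uncertainty other than the length of the run. Allowing more modes, release dates and unknown job data does not increase it.

We leave three questions open.

- **Arrivals over time.** We have no algorithm matching Theorem 6, and we do not claim that $1.66$ is tight.
- **Free sequences.** Theorem 5 does not determine the best randomized ratio or the dependence on $\theta$.
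- **Parallel machines.** It is unclear whether the ratios of Corollary 1 persist when each job must also be assigned to a machine.
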